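# The Equi-Energy Sampler with Infinitely Many Rings: Counterexamples, and a Sharp Criterion for an Independent Hot Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Hua and Kou (2011) proved a strong law of large numbers for the equi-energy (EE) sampler on a countable state space. Their sampler has finitely many energy rings, the last of which is unbounded. We ask what remains true when the rings have bounded width, so that the energy ladder $H_0<H_1<\cdots$ is infinite. We consider two chains, at temperatures $1$ and $T>1$, and take the hot chain to consist of independent exact samples.

For every such ladder there are a target and a local kernel for which the cold chain escapes to infinity with positive probability. Call a ladder safe if, for every target and every reversible local kernel connecting adjacent rings, the strong law holds with probability tending to one as the burn-in grows. We prove that a ladder is safe if and only if $\sum_j e^{-(1-1/T)H_j}<\infty$. Consequently, all ladders are safe exactly when $T\ge2$.

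For each $1<T<2$ we also construct a geometrically ergodic local kernel for which the EE jumps drive the frequency of every state to zero. If the hot chain is only required to be an ergodic Markov chain, the strong law can fail almost surely on every such ladder.

**Key words and phrases:** Energy ladder; equi-energy sampler; ergodic property; Monte Carlo methods; temperature; transience.

## 1 Introduction

Let $\mathcal X$ be a countable set with an energy function $h$, and suppose that we wish to sample from

$$\pi(x)\propto e^{-h(x)}.$$

Local moves cross energy barriers slowly, and the flatter distribution $\pi_1(x)\propto e^{-h(x)/T}$, with $T>1$, is often easier to sample. The equi-energy (EE) sampler of Kou, Zhou, and Wong (2006) stores the output of a hot chain and lets the cold chain jump to stored states whose energy is near its own.

We describe the sampler for two temperatures. A ladder $H_0<H_1<\cdots$, with $H_0\le\min h$, divides $\mathcal X$ into the rings $D_j=\{x:H_j\le h(x)<H_{j+1}\}$. The hot chain $Y_1,Y_2,\dots$ targets $\pi_1$. At time $n$, the *list* of ring $j$ consists of those $Y_i$, $i\le n$, that lie in $D_j$.

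The cold chain $X$ starts at a state $x_*$ at a time $N\ge1$, called the burn-in. With probability $1-p$, its step from $X_n=x$ is a local move. With probability $p$, it picks a uniform entry $y$ from the list of its current ring and accepts it with probability

$$\alpha(x,y)=\min\Big(1,\frac{\pi(y)\pi_1(x)}{\pi(x)\pi_1(y)}\Big).$$

If the list is empty, the attempted jump leaves $X$ in place.

Convergence of the sampler was studied by Atchadé and Liu (2006) and by Andrieu, Jasra, Doucet, and Del Moral (2008). Hua and Kou (2011) proved it on countable spaces, for any number of temperatures and with no condition on mixing rates. On general spaces, under geometric drift conditions, Fort, Moulines, and Priouret (2011) treated the version without rings. Schreck, Fort, and Moulines (2013) treated finitely many smoothed and possibly adaptive rings. Pillai and Smith (2013) obtained finite-sample bounds under curvature conditions. The negative results of Atchadé (2010), Schmidler and Woodard (2010), and Ebbers and Löwe (2019) concern efficiency rather than consistency.

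Hua and Kou use the finiteness of the ladder twice. The last ring gives their limiting kernel a Doeblin condition, and the ring probabilities have a positive minimum. On an infinite space, however, the last ring contains states of arbitrarily different energies. To make every jump approximately preserve energy, one needs infinitely many rings. The limiting kernel is then still ergodic, and every list still has the correct limiting distribution, so one might expect the theorem to persist.

It does not persist, even when the hot samples are independent. In that case a long burn-in makes failure unlikely, for all targets and local kernels, precisely when

$$\sum_{j}e^{-(1-1/T)H_j}<\infty. \tag{1.1}$$

To interpret the series, consider a state of energy $H$. The hot chain needs about $e^{H/T}$ steps to record it, while the cold chain visits it at a rate of about $e^{-H}$. So the cold chain can arrive first with probability about $e^{-(1-1/T)H}$. If that state is the only way out of its ring, the next jump traps the cold chain. The positive half of our result says that, however the local kernel is designed, this risk need only be counted once per ring. We are not aware of earlier results of either kind for infinite ladders.

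Section 2 gives the assumptions. Section 3 proves that (1.1) is sufficient, without a drift condition or a rate of mixing. Section 4 constructs the counterexamples.

## 2 Notation and assumptions

Fix $p\in(0,1)$ and $T>1$. Write $I(x)=j$ for $x\in D_j$, and let $\mu_j=\pi_1(\cdot\mid D_j)$. Let $F_n^j$ be the empirical distribution of list $j$ at time $n$, with $F_n^j=0$ if the list is empty. Given $Y=(Y_i)$, the cold chain is an inhomogeneous Markov chain with kernels

$$\mathcal K_nu(x)=(1-p)Pu(x)+p\Big[u(x)+\sum_yF_n^{I(x)}(y)\,\alpha(x,y)\big(u(y)-u(x)\big)\Big],$$

where $P$ is the local kernel. The limiting kernel $S$ is obtained by replacing each $F_n^j$ by $\mu_j$.

**Assumptions.**

- **(A)** $\sum_xe^{-h(x)/T}<\infty$, every ring $D_j$, $j\ge0$, is nonempty, and $b:=\sup_j(H_{j+1}-H_j)<\infty$.
- **(B)** $Y_1,Y_2,\dots$ are independent with distribution $\pi_1$.
- **(C)** $P$ is reversible with respect to $\pi$, and for every $j$ there are $x\in D_j$ and $y\in D_{j+1}$ with $P(x,y)>0$.

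Assumption (C) is that of Hua and Kou, and (B) is the most favorable case of their assumption on the hottest chain. Under (A), the rings are finite and $\alpha\ge e^{-b}$ within each ring. Under (A) and (C), the kernel $S$ is irreducible and reversible with respect to $\pi$.

An infinite ladder is *admissible* if $b<\infty$ and $\sum_je^{-H_j/T}<\infty$. These are exactly the ladders for which (A) can hold. An *instance* on a ladder is a choice of $\mathcal X$, $h$, $P$ and $x_*$ satisfying (A) and (C).

Let

$$L_n(x)=\frac1n\sum_{t=N}^{N+n-1}\mathbf 1(X_t=x),\qquad \|L_n-\pi\|=\sum_x|L_n(x)-\pi(x)|.$$

**Definition 2.1.** The cold chain *escapes* if it visits each state only finitely often.

**Definition 2.2.** An admissible ladder is *safe* if, under (B), every instance on it satisfies

$$\lim_{N\to\infty}\mathbb P\big(\|L_n-\pi\|\to0\text{ as }n\to\infty\big)=1.$$

We write $\mathbb P^Y$ and $\mathbb E^Y$ for conditioning on the whole hot chain. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the Markov chain with kernel $S$, started at $x_*$ unless another state is indicated.

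## 3 Ergodicity under the summability condition

**Theorem 3.1.** *Assume (A)–(C) and (1.1). For every $N$, almost surely either $X$ escapes or $\|L_n-\pi\|\to0$. The probability of escape tends to zero as $N\to\infty$.*

We compare one excursion of the cold chain from $x_*$ with an excursion of $S$. The two differ, after averaging over $Y$, only because the cold chain may meet an empty list or propose the same entry twice. We first bound the effect of such reuse, then estimate the size of an excursion, and finally add up the excursions. Revealing the entries only when they are used is a standard device for random walks in random environments.

In this section, $C$ denotes constants that depend only on $p$ and $b$. Put

$$f(x)=\frac1{\pi_1(D_{I(x)})}\ge1.$$

Then $\pi(f)=\sum_j\pi(D_j)/\pi_1(D_j)$, so (1.1) is equivalent to $\pi(f)<\infty$.

For a path $(\xi_t)$ started at $x_*$, let $\rho\ge1$ be its first return time and let $\Phi=\sum_{t<\rho}f(\xi_t)$. The mean number of visits to $x$ in an excursion of $S$ is $\pi(x)/\pi(x_*)$. Hence

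$$\lambda:=\tilde{\mathbb E}\Phi=\pi(f)/\pi(x_*)<\infty .$$

All errors will be bounded in terms of

$$g_n=\tilde{\mathbb E}\big[(\Phi/n)^2\wedge1\big]+\sum_j\frac{\pi(D_j)}{\pi(x_*)}\,e^{-n\pi_1(D_j)/8}.$$

Comparing sums with integrals gives

$$\sum_{n\ge1}g_n\le2\lambda+8\lambda<\infty. \tag{3.1}$$

### 3.1 Reuse of samples within an excursion

Fix $n$. Let $(\xi_t)_{t\ge0}$ be a new run of the cold chain, started at $x_*$ at time $n$, so that its step $t$ uses $\mathcal K_{n+t}$. Let $\ell_j(t)$ be the length of list $j$ at time $n+t$, and put $\ell_j=\ell_j(0)$.

Call ring $j$ *deficient* if $\ell_j<n\pi_1(D_j)/2$. By Chernoff's bound, this has probability at most $e^{-n\pi_1(D_j)/8}$. Set $\kappa=\infty$ on deficient rings and $\kappa=f/n$ elsewhere. For a constant $\delta\in(0,1/4]$ to be chosen, define

$$\Lambda_t=\sum_{s<t}\kappa(\xi_s),\qquad \sigma=\rho\wedge\min\{t\ge0:\Lambda_{t+1}>\delta\}.$$

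Then $\sigma$ is a stopping time, $\sigma\le n$, and $\Lambda_\sigma\le\delta$. No deficient ring is visited before $\sigma$, and sums over $j$ below omit such rings. On the other rings $1/\ell_j\le2\kappa$. Therefore the number $V_j$ of visits to $D_j$ before $\sigma$ satisfies

$$\sum_jV_j/\ell_j\le2\Lambda_\sigma\le\tfrac12. \tag{3.2}$$

Let $\mathbb E'$ denote expectation given the labels $I(Y_i)$, $i\ge1$. The labels determine $\kappa$ and all list lengths. Let $\mathcal F_t$ record the labels and the first $t$ steps of $\xi$, including the indices and values of all entries proposed in those steps. Call these entries *used*. Given $\mathcal F_t$, the unused entries are independent, and those in list $j$ have distribution $\mu_j$.

Let $u:\mathcal X\to[0,1]$ depend on $Y$ only through the labels. For $x,y\in D_j$ put

$$\psi_x(y)=\alpha(x,y)\big(u(y)-u(x)\big),\qquad s(x)^2=\mu_j\big[(u-u(x))^2\big].$$

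If $t<\sigma$ and $\xi_t=x\in D_j$, then

$$(\mathcal K_{n+t}-S)u(x)=\frac p{\ell_j(t)}\sum_{\text{entries }y}\big(\psi_x(y)-\mu_j\psi_x\big)=A_t+B_t, \tag{3.3}$$

where $A_t$ is the contribution of the used entries and $B_t$ that of the unused entries. Define

$$Q(u)=\mathbb E'\sum_{t<\sigma}s(\xi_t)^2,\qquad \Delta(u)=\mathbb E'\sum_{t<\sigma}|A_t|.$$

Both are finite, because $\sigma\le n$.

**Lemma 3.2.** *On $\{t<\sigma\}$ we have $\mathbb E'[u(\xi_{t+1})\mid\mathcal F_t]=Su(\xi_t)+A_t$. Moreover,*

$$\mathbb E'\sum_{t<\sigma}\frac{B_t^2}{\kappa(\xi_t)}\le2Q(u),\qquad \Delta(u)\le C\big(Q(u)\,\mathbb E'\Lambda_\sigma^2\big)^{1/2},$$

*where $C$ does not depend on $\delta$.*

PROOF: The variable $A_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variable $B_t$ has mean zero and variance at most $s(\xi_t)^2/\ell_j\le2\kappa(\xi_t)s(\xi_t)^2$. This proves the first two assertions.

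For the third, we separate the variables in $\alpha$. On $D_j$, let $\omega$ be $\pi/\pi_1$ divided by its maximum over $D_j$, so that $e^{-b}\le\omega\le1$. Let $\chi_x\in L^2[0,1]$ be the indicator of $[0,\omega(x)]$. Then $\alpha(x,y)=\langle\chi_x,\chi_y\rangle/\omega(x)$, and hence

$$\psi_x(y)=\frac1{\omega(x)}\Big\langle\chi_x,\ (u(y)-\mu_ju)\chi_y-(u(x)-\mu_ju)\chi_y\Big\rangle .$$

Center the functions $y\mapsto(u(y)-\mu_ju)\chi_y$ and $y\mapsto\chi_y$ under $\mu_j$. Let $M^j_t$ and $\bar M^j_t$ be their respective sums over the entries of list $j$ used by time $t$, each entry being counted once. These are $L^2[0,1]$-valued martingales. Let $M_j^*$ and $\bar M_j^*$ be the maxima of their norms over $t\le\sigma$. Since $|u(x)-\mu_ju|\le s(x)$,

$$|A_t|\le\frac{e^b}{\ell_j}\big(M_j^*+s(\xi_t)\bar M_j^*\big),\qquad j=I(\xi_t). \tag{3.4}$$

An increment of $M^j$ has conditional mean square norm at most $\operatorname{Var}_{\mu_j}(u)\,\mathbf 1(\xi_t\in D_j)$. Also $\operatorname{Var}_{\mu_j}(u)\le s(x)^2$ for $x\in D_j$. Doob's inequality therefore gives

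$$\sum_j\mathbb E'(M_j^*)^2\le4Q(u).$$

At each point of $[0,1]$, the martingale $\bar M^j$ has at most $V_j$ nonzero increments up to time $\sigma$, each bounded by $1$. The Burkholder–Davis–Gundy inequality, applied pointwise and then integrated, gives $\mathbb E'(\bar M_j^*)^4\le C\,\mathbb E'V_j^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E'\big[V_j(\bar M_j^*)^2\big]\le C\,\mathbb E'V_j^2 .$$

Now sum (3.4) over $t<\sigma$ and apply the Cauchy–Schwarz inequality to each term:

$$e^{-b}\Delta(u)\le\Big(\mathbb E'\sum_j\frac{V_j^2}{\ell_j^2}\Big)^{1/2}\big(4Q(u)\big)^{1/2}+Q(u)^{1/2}\Big(\sum_j\frac{\mathbb E'[V_j(\bar M_j^*)^2]}{\ell_j^2}\Big)^{1/2}.$$

The result follows, since $\sum_jV_j^2/\ell_j^2\le4\Lambda_\sigma^2$ by (3.2). ∎

It matters that the bound involves $\Lambda_\sigma^2$. A bound involving $\Lambda_\sigma$ would produce errors of order $1/n$, which are not summable.

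### 3.2 Comparison with the limiting chain

For $i=1,2$ define $u_i(x_*)=1$ and, for $x\ne x_*$,

$$u_i(x)=\tilde{\mathbb E}_x\exp\Big(-\frac i\delta\sum_{t<\rho}\kappa(\xi_t)\Big),$$

where $\rho$ is the hitting time of $x_*$. Thus $u_i=e^{-i\kappa/\delta}Su_i$ off $x_*$.

Along the excursion of the cold chain, set

$$Z^i_t=e^{-i\Lambda_{t+1}/\delta}Su_i(\xi_t)\quad(t<\rho),\qquad Z^i_\rho=e^{-i\Lambda_\rho/\delta}.$$

In words, $Z^i_t$ is the mean of $e^{-i\Lambda_\rho/\delta}$ when the excursion is completed from time $t$ using $S$. For $t<\rho$,

$$Z^i_{t+1}-Z^i_t=e^{-i\Lambda_{t+1}/\delta}\big(u_i(\xi_{t+1})-Su_i(\xi_t)\big). \tag{3.5}$$

For $t<\sigma$, the exponential factor lies in $[e^{-2},1]$.

**Lemma 3.3.** *There is a choice of $\delta$, depending only on $p$ and $b$, such that*

$$\mathbb P(\sigma<\rho)+\mathbb E\Lambda_\sigma^2+\mathbb E\,Q(u_1)+\mathbb E\,\Delta(u_1)\le Cg_n .$$

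PROOF: Until $\delta$ is fixed, the constants do not depend on it. Let

$$U_t=1-2Z_t^1+Z_t^2,\qquad R=\mathbb E'U_\sigma,$$

where the superscripts are the indices $i=1,2$. Then $U_t$ is the mean of $(1-e^{-\Lambda_\rho/\delta})^2$ when the excursion is completed using $S$.

Jensen's inequality and $1-e^{-2v}\le2(1-e^{-v})$ give the first bound below. The other two follow from $1-e^{-v}\ge(v\wedge1)/2$:

$$(1-Z^i_t)^2\le4U_t,\qquad \Lambda_\sigma^2\le4\delta^2U_\sigma,\qquad \mathbf 1(\sigma<\rho)\le4U_\sigma. \tag{3.6}$$

Fix $i$ and abbreviate $u=u_i$, $Z=Z^i$, $Q=Q(u)$ and $\Delta=\Delta(u)$. Lemma 3.2 and (3.6) give

$$\Delta\le C\delta\sqrt{QR}\le C\delta(Q+R). \tag{3.7}$$

We next bound $Q$. By (3.5) and Lemma 3.2, the conditional mean of $Z_{t+1}-Z_t$ is at most $|A_t|$ in absolute value. Expanding $(1-Z_\sigma)^2$ in increments, and using $0\le Z\le1$, we obtain

$$\mathbb E'\sum_{t<\sigma}(Z_{t+1}-Z_t)^2\le\mathbb E'(1-Z_\sigma)^2+2\Delta\le4R+2\Delta. \tag{3.8}$$

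Before $\sigma$, at most half of the current list has been used, by (3.2). So an unused entry is proposed with conditional probability at least $p/2$. It has distribution $\mu_j$, where $j=I(\xi_t)$, and is accepted with probability at least $e^{-b}$. Thus

$$\mu_j\big[(u-Su(\xi_t))^2\big]\le C\,\mathbb E'\big[(Z_{t+1}-Z_t)^2\mid\mathcal F_t\big].$$

We also have

$$s(\xi_t)^2\le2\mu_j\big[(u-Su(\xi_t))^2\big]+2\big(u(\xi_t)-Su(\xi_t)\big)^2 .$$

For $1\le t<\sigma$, the last difference is at most $2\kappa(\xi_t)/\delta$ in absolute value. The squares of these differences therefore sum to at most $4\Lambda_\sigma^2/\delta^2\le16U_\sigma$. For $t=0$, the difference lies between $0$ and $1-Z_0$, so its square is at most $4U_0$. Together with (3.8), this yields

$$Q\le C(R+U_0+\Delta). \tag{3.9}$$

For small $\delta$, (3.7) and (3.9) imply

$$Q(u_i)\le C(R+U_0),\qquad\Delta(u_i)\le C\delta(R+U_0),\qquad i=1,2.$$

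Summing the conditional means of the increments of $U$ gives

$$R\le U_0+2\Delta(u_1)+\Delta(u_2)\le U_0+C\delta(R+U_0).$$

Fix $\delta$ small enough that this forces $R\le2U_0$. Given the labels, all four quantities in the lemma are then at most $CU_0$.

Finally, $\Lambda_\rho=\Phi/n$ unless the excursion meets a deficient ring. Hence

$$U_0\le\delta^{-2}\,\tilde{\mathbb E}\big[(\Phi/n)^2\wedge1\big]+\sum_{j\text{ deficient}}\frac{\pi(D_j)}{\pi(x_*)} .$$

Averaging over the labels gives $\mathbb EU_0\le Cg_n$. ∎

Lemma 3.3 averages over the hot chain. Successive excursions share that chain, so we also need a bound on the mean of $\Lambda_\sigma$ for fixed $Y$.

**Lemma 3.4.** *There are nonnegative functions $\zeta_n$ of $Y$, with $\mathbb E\zeta_n\le Cg_n$, such that for every $\eta\in(0,1)$,*

$$\mathbb P^Y(\sigma<\rho)\le\zeta_n,\qquad \mathbb E^Y\Lambda_\sigma^2\le\zeta_n,\qquad(1-\eta)\,\mathbb E^Y\Lambda_\sigma\le\frac\lambda n+\frac{\zeta_n}\eta .$$

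PROOF: Take $u=u_1$ in (3.3). Let $z_n$ be the probability, given the labels, that an excursion of $S$ meets a deficient ring. Then $\mathbb Ez_n\le g_n$. Define

$$\zeta_n=\mathbb P^Y(\sigma<\rho)+z_n+\mathbb E^Y\Big[\frac{\Lambda_\sigma^2}\delta+\sum_{t<\sigma}\Big(|A_t|+\frac{B_t^2}{\kappa(\xi_t)}\Big)\Big].$$

Lemmas 3.2 and 3.3 give $\mathbb E\zeta_n\le Cg_n$. The first two inequalities hold by definition.

Given $Y$, the path $\xi$ is Markov with kernels $\mathcal K_{n+t}$. By (3.3) and (3.5),

$$\mathbb E^Y(1-Z^1_\sigma)\le1-Z^1_0+\mathbb E^Y\sum_{t<\sigma}\big(|A_t|+|B_t|\big).$$

Multiply by $\delta\le1$ and use

$$\delta(1-Z^1_\sigma)\ge\Lambda_\sigma-\frac{\Lambda_\sigma^2}{\delta},\qquad\delta(1-Z^1_0)\le\frac\lambda n+z_n,\qquad|B_t|\le\eta\,\kappa(\xi_t)+\frac{B_t^2}{\eta\,\kappa(\xi_t)} .$$

This gives the third inequality. ∎

### 3.3 The individual ergodic property

PROOF of Theorem 3.1: By (3.1), almost every $Y$ satisfies $\sum_n\zeta_n<\infty$. Almost every $Y$ also satisfies $F_n^j\to\mu_j$ for all $j$, and hence $\mathcal K_n\to S$ entrywise. Fix such a $Y$.

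Let $N=\tau_0<\tau_1<\cdots$ be the times at which $X$ visits $x_*$, with $\tau_k=\infty$ after the last visit. Let $\mathcal G_k$ be the history of $X$ up to $\tau_k$. Given $\mathcal G_k$ and $\tau_k=n$, the next excursion has the law studied in Lemma 3.4. Say that it is *cut* if $\sigma<\rho$. The expected number of cut excursions is at most $\sum_{n\ge N}\zeta_n$, so only finitely many are cut.

Every infinite excursion is cut. Averaging over $Y$, we get

$$\mathbb P(x_*\text{ is visited finitely often})\le C\sum_{n\ge N}g_n, \tag{3.10}$$

which tends to zero as $N\to\infty$.

From any state there is a path to $x_*$ of positive probability under $S$. Its probability under the kernels $\mathcal K_n,\mathcal K_{n+1},\dots$ is bounded below for large $n$. Thus the event in (3.10) agrees almost surely with escape. It remains to work on the event that every $\tau_k$ is finite.

*Upper bound.* Let $\Phi_k$ be the sum of $f$ over the first $\sigma$ states of excursion $k$, so that $\Phi_k=\tau_k\Lambda_\sigma$. By Lemma 3.4,

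$$(1-\eta)\,\mathbb E^Y[\Phi_k\mid\mathcal G_k]\le\lambda+\frac{\tau_k\zeta_{\tau_k}}\eta,\qquad\mathbb E^Y[\Phi_k^2\mid\mathcal G_k]\le\tau_k^2\zeta_{\tau_k}.$$

The martingale

$$\sum_k\mathbf 1(\tau_k<\infty)\,\frac{\Phi_k-\mathbb E^Y[\Phi_k\mid\mathcal G_k]}{\tau_k}$$

is therefore bounded in $L^2$, and converges. Kronecker's lemma, applied to this series and to $\sum_k\zeta_{\tau_k}$, gives

$$\sum_{k\le r}\Phi_k\le\frac{(r+1)\lambda}{1-\eta}+o(\tau_r).$$

Since only finitely many excursions are cut, the left side differs from $\sum_{N\le t<\tau_{r+1}}f(X_t)$ by a bounded amount. That sum is at least $\tau_r-N$, so it absorbs the term $o(\tau_r)$. Let $v_r(x)$ be the number of visits to $x$ before $\tau_r$. Letting $\eta\downarrow0$, we find

$$\limsup_{r\to\infty}\sum_xf(x)\frac{v_r(x)}r\le\lambda=\sum_xf(x)\frac{\pi(x)}{\pi(x_*)}. \tag{3.11}$$

*Lower bound.* Fix a finite excursion path. The conditional probability that excursion $k$ follows it tends to its probability under $S$. By the strong law for bounded martingale differences, so does the fraction of the first $r$ excursions that follow it. Summing over paths and using Fatou's lemma,

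$$\liminf_{r\to\infty}\frac{v_r(x)}r\ge\frac{\pi(x)}{\pi(x_*)}\qquad\text{for every }x. \tag{3.12}$$

By Scheffé's argument, which is also used in Lemma 3.3 of Hua and Kou (2011), (3.11) and (3.12) imply

$$\sum_xf(x)\Big|\frac{v_r(x)}r-\frac{\pi(x)}{\pi(x_*)}\Big|\to0.$$

Since $f\ge1$, it follows that $\tau_r/r\to1/\pi(x_*)$ and $\|L_{\tau_r-N}-\pi\|\to0$. Since $\tau_{r+1}/\tau_r\to1$, the convergence holds along all $n$. ∎

**Remark.** Besides (B), the proof uses only three facts: $\alpha$ is bounded below within rings, $\pi(f)<\infty$, and $S$ is irreducible with stationary distribution $\pi$. It therefore covers the truncated hot distribution $\pi_1\propto\exp(-\max(h,H_1)/T)$ of the original sampler. It also covers rings that are exact level sets of $h$, whatever their spacing.

## 4 Failure of the EE sampler

In each example, $h=H_j$ on $D_j$. Thus every proposed jump preserves energy exactly and is accepted. Constants may now depend on the instance.

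**Theorem 4.1.** *Assume (B). On every admissible ladder there is an instance, with $P$ irreducible, that has the following properties for every $N$.*

1. *The cold chain escapes with positive probability.*
2. *If (1.1) fails, then almost surely $L_n(x_*)$ does not converge to $\pi(x_*)$. In this case also $\liminf_n\mathbb P(X_n=x_*)=0$.*

**Corollary 4.2.** *An admissible ladder is safe if and only if (1.1) holds. All admissible ladders are safe if and only if $T\ge2$.*

PROOF: The first statement combines Theorems 3.1 and 4.1. If $T\ge2$, then $1-1/T\ge1/T$, so admissibility implies (1.1). If $T<2$, choose $T<a<T/(T-1)$. The ladder $H_j=a\log(j+1)$ is admissible and violates (1.1). ∎

In particular, equally spaced ladders are safe at every $T>1$, although part 1 shows that convergence on them need not be almost sure.

We use one counting estimate.

**Lemma 4.3.** *Assume (B). Let $J$ be a finite set of rings with $m\,\pi_1(D_j)\le C_0$ for $j\in J$. For each $j\in J$, consider an event determined by the indices and values of those $Y_i$, $i\le m$, that lie in $D_j$. The number of these events that occur has variance at most $4C_0|J|$.*

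PROOF: Resampling one $Y_i$ changes the number by at most $2$. It can do so only if the old or the new value lies in one of these rings, which has probability at most $2C_0|J|/m$. The Efron–Stein inequality gives the bound. ∎

### 4.1 Escape to infinity

Łatuszyński, Roberts, and Rosenthal (2013) constructed an adaptive Gibbs sampler that climbs a staircase to infinity with positive probability, although its kernels converge. Our example is also a staircase. Here the adaptation rule cannot be chosen, and the upward bias comes from states that the hot chain has not yet recorded.

PROOF of Theorem 4.1:

*The states.* For $k\ge0$, call the energy interval $[H_0+2bk,\,H_0+2b(k+1))$ window $k$. Each window contains at least two levels of the ladder. Put $r=e^{2b/T}$.

Give every ring a distinguished state $e_j$, and let $x_*=e_0$. In each window $k\ge1$ choose one ring and call it *step $k$*. Rename its distinguished state $d_k$, the *door*, and add to the ring a set $W_k$ of $\lceil r^{2k/3}\rceil$ further states.

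If (1.1) holds, add nothing more. If it fails, then $T<2$, and we add *gates* as follows. In window $k\ge1$, take a set $J_k$ of rings other than the step, as large as possible subject to $|J_k|\le r^{(T-1)k}$. Replace $J_k$ by the empty set if $|J_k|<k^2$. Add a second state $y_j$ to every gate $j\in J_k$. The terms of (1.1) in window $k$ are of order $r^{-(T-1)k}$, so

$$\sum_ks_k=\infty,\qquad\text{where }s_k=|J_k|\,r^{-(T-1)k}. \tag{4.1}$$

In either case (A) holds. A state in window $k$ has $\pi_1$-probability of order $r^{-k}$ and $\pi$-probability of order $r^{-Tk}$.

*The local kernel.* Attach the states of $W_k$ to the door $d_{k+1}$. Attach the states $y_j$, $j\in J_k$, to the door $d_{k+\lceil\sqrt k\rceil}$. Let $C_l$ be the set of states attached to $d_l$.

Choose $\beta\in(2/3,1)$, with $\beta>T-1$ if there are gates. Then $r^{-\beta l}\pi(C_l)/\pi(d_l)$ decays exponentially in $l$. For a small $\varepsilon>0$, put $q_l=\varepsilon r^{-\beta l}$ and

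$$P(x,d_l)=q_l,\qquad P(d_l,x)=q_l\,\pi(x)/\pi(d_l)\qquad(x\in C_l).$$

Between different distinguished states, put

$$P(x,y)=\tfrac12\,a(x)a(y)\pi(y),$$

where $a(d_l)=r^{-l}$ and $a=1$ at the other distinguished states. All remaining mass goes on the diagonal.

For small $\varepsilon$, this is an irreducible reversible kernel satisfying (C). The probability that a local move leaves $d_l$ decays exponentially in $l$.

*Climbing.* Let $t_l=r^l/l^2$. The list of step $l$ is empty at time $r^{l/2}$ with probability at most $\exp(-cr^{l/6})$. The door $d_l$ is recorded by time $t_l$ with probability $O(l^{-2})$. Almost surely, neither event occurs for large $l$. Fix such a $Y$.

Call a visit to $d_l$ *timely* if it occurs in the interval $[r^{l/2},t_l/2]$. Suppose that a timely visit occurs, with $l$ large. Except with probability exponentially small in $l$, the chain jumps within $l$ steps, before any local move has taken it away. This jump lands in $W_l$.

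Until time $t_l$, further jumps keep the chain in $W_l$. Its only exit is to $d_{l+1}$, which it takes with probability $(1-p)q_{l+1}$ per step. A geometric waiting time with this parameter lies between $r^{(l+1)/2}$ and $l/q_{l+1}$, except with exponentially small probability. We have $l+l/q_{l+1}=o(t_l)$ and $t_{l+1}/t_l\to r>1$. Hence the exit then occurs before $t_l$ and is a timely visit to $d_{l+1}$.

The failure probabilities are summable in $l$. So after a timely visit to a sufficiently high door, the chain escapes with conditional probability at least $1/2$.

For any $N$ and all large $l$, the chain has positive probability of waiting at $x_*$ and moving to $d_l$ at time $\lceil r^{l/2}\rceil$. This proves part 1.

*The gates.* Suppose that (1.1) fails, and put $m_k=\lceil r^k\rceil$. Call a gate $j\in J_k$ *armed* if $y_j$ is recorded by time $m_k$ and $e_j$ is not recorded by time $3m_k$. Each gate is armed with probability bounded below.

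By Lemma 4.3 and Chebyshev's inequality, a nonempty $J_k$ has at least $c|J_k|$ armed gates, except with probability $O(1/|J_k|)=O(k^{-2})$. We may therefore assume that our fixed $Y$ has this property for all large $k$.

Say that an *entry* occurs when the chain moves from $x_*$ to $e_j$ at a time in $[m_k,2m_k)$, for an armed gate $j\in J_k$. After an entry, the chain jumps to $y_j$ with probability $p$. Until time $3m_k$ it can leave $y_j$ only for $d_l$, where $l=k+\lceil\sqrt k\rceil$. Since $1/q_l=o(m_k)$, it does so by then with probability tending to one. This visit is timely, because $r^{l/2}\le m_k$ and $3m_k\le t_l/2$ for large $k$.

Thus, after every sufficiently late entry, the conditional probability of escape is bounded below. By Lévy's zero–one law, infinitely many entries would imply escape. They would also imply infinitely many visits to $x_*$. So the number of entries is almost surely finite.

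Let $\phi_k$ be the fraction of the interval $[m_k,2m_k)$ that the chain spends at $x_*$. At each such visit, an entry into a gate of $J_k$ has conditional probability at least $c|J_k|r^{-Tk}\ge c's_k/m_k$. The conditional Borel–Cantelli lemma gives

$$\sum_ks_k\phi_k<\infty\quad\text{a.s.}$$

By (4.1), $\liminf_k\phi_k=0$ almost surely. This rules out $L_n(x_*)\to\pi(x_*)$.

Moreover, the averages of $\phi_k$ with weights $s_k$ tend to zero almost surely, and hence in mean. Therefore $\liminf_k\mathbb E\phi_k=0$, which proves the last assertion. ∎

### 4.2 Collapse with a geometrically ergodic local kernel

The local kernel in Theorem 4.1 is slow. When $T<2$, the jumps can also destroy the convergence of a geometrically ergodic kernel.

**Theorem 4.4.** *Assume (B). Let $1<T<a<T/(T-1)$ and $H_j=a\log(j+1)$. There is an instance on this ladder, with $P$ geometrically ergodic, such that for every $N$,*

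$$L_n(x)\to0\quad\text{for every }x\in\mathcal X,\quad\text{a.s.}$$

PROOF: Choose $\varepsilon\in(0,1/2)$ such that $s:=a/T-\varepsilon>\max(1,a-1)$. Let $D_j$ be a complete binary tree of height $k_j=\lfloor\varepsilon\log_2(j+1)\rfloor$. Then (A) holds, and $\pi_1(D_j)$ is of order $j^{-s}$. Let $G$ be the set of all leaves of all the trees.

The kernel $P$ moves to each tree neighbor with probability $\eta$, where $\eta\le1/4$ will be chosen below. From a leaf it also moves, with probability $1/2$, to a state drawn from $\pi(\cdot\mid G)$. Otherwise it holds. This kernel is irreducible, aperiodic and reversible, and it satisfies (C).

Put $V(x)=2^{i/2}$ when $x$ is at height $i$ above the leaves. Then

$$PV\le\big(1-(3-2\sqrt2)\eta\big)V\quad\text{off }G,\qquad PV\le\sqrt2\quad\text{on }G.$$

Also $P(x,\cdot)\ge\frac12\pi(\cdot\mid G)$ on $G$. Geometric drift toward a small set implies geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1).

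Let $n$ be a power of $2$, and put $J=n^{1/s}$. Call a ring $j\in[J,2J]$ a *trap* if exactly one of $Y_1,\dots,Y_{2n}$ lies in it, this sample has index at most $n$, and it is the root of the tree.

Since $\pi_1(D_j)$ is of order $1/n$, each of these rings is a trap with probability of order $J^{-\varepsilon}$. By Lemma 4.3, there are at least $cJ^{1-\varepsilon}$ traps, except with probability $O(J^{2\varepsilon-1})$. This bound is summable over powers of $2$. Fix a $Y$ that has this many traps for all large $n$.

The leaves of the traps have total $\pi$-probability at least

$$cJ^{1-\varepsilon}J^{\varepsilon-a}=cn^{\theta-1},\qquad\text{where }\theta=1-(a-1)/s>0.$$

So during $[n,2n)$, a visit to $G$ is followed with probability at least $cn^{\theta-1}$ by a move into a trap and a jump to its root.

Until time $2n$, every jump inside a trap returns the chain to the root. To get from the root to a leaf, the chain must make at least $k_j$ tree moves with no jump in between. From any given visit to the root, this has probability at most $(3\eta/p)^{k_j}$. Since $k_j\ge(\varepsilon/s)\log_2n-1$, we can fix $\eta$ so that this probability is at most $n^{-2}$ for all large $n$. Hence the probability that the chain goes from the root of a trap to a leaf during $[n,2n]$ is at most $2/n$.

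By considering every second visit to $G$, we conclude that

$$\mathbb P^Y\big(\text{more than }n^{1-\theta/2}\text{ visits to }G\text{ during }[n,2n)\big)\le\exp(-cn^{\theta/2})+2/n .$$

The Borel–Cantelli lemma gives $L_n(G)\to0$ almost surely.

Finally, from any fixed state $x$, local moves lead to $G$ within a fixed number of steps, with probability bounded below regardless of the lists. The strong law for bounded martingale differences then gives $L_n(x)\le C_xL_n(G)+o(1)$. Thus $L_n(x)\to0$. ∎

### 4.3 A Markov hot chain

Hua and Kou require only that the hottest chain be irreducible, aperiodic and reversible. Under that assumption alone, no condition on an admissible ladder can give the conclusion of Theorem 3.1.

**Theorem 4.5.** *On every admissible ladder there are an instance and an irreducible, aperiodic, $\pi_1$-reversible hot chain such that, for every $N$, almost surely $L_n(x_*)$ does not converge to $\pi(x_*)$.*

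PROOF: Let $D_j=\{e_j,y_j\}$ and $x_*=e_0$. Put $P(e_i,e_j)=\pi(e_j)$ for $i\ne j$, with all remaining mass on the diagonal. Then (A) and (C) hold.

For $j\ge1$ put $m_j=\lceil j^2/\pi(e_j)\rceil$ and $a(e_j)=1/(j^2m_j)$. Put $a=1$ at all other states. Start the hot chain at $y_0$, and let it move from $x$ to $y\ne x$ with probability $a(x)a(y)\pi_1(y)$. This chain is irreducible, aperiodic and reversible.

The hot chain records $e_j$ by time $3m_j$ with probability at most $3/j^2$.

All the states $y_i$ have the same mean return time to the set $\{y_0,y_1,\dots\}$. By Kac's formula, this mean is $2$. From each $y_i\ne y_j$, the next state is $y_j$ with probability $\pi_1(y_j)$. So the mean hitting time of $y_j$ is at most $2/\pi_1(y_j)=O(m_j/j^2)$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $j$, list $j$ is nonempty and contains only $y_j$ throughout $[m_j,3m_j]$. Fix such a $Y$.

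Each visit of $X$ to $x_*$ during $[m_j,2m_j)$ is followed by a move to $e_j$ and a jump to $y_j$ with probability at least $cj^2/m_j$. The chain then stays at $y_j$ until time $3m_j$.

Consider the event that $X$ visits $x_*$ at least $\pi(x_*)m_j/2$ times in $[m_j,2m_j)$ and at least once in $[2m_j+2,3m_j]$. Its probability is at most $e^{-cj^2}$, so it occurs for only finitely many $j$. If $L_n(x_*)$ converged to $\pi(x_*)$, it would occur for all large $j$. ∎

## 5 Conclusion

The almost sure convergence proved by Hua and Kou (2011) does not extend to any admissible infinite ladder, even with two temperatures and an ideal hot chain. In that setting, condition (1.1) is necessary and sufficient for a long burn-in to make convergence likely on every instance. The condition is automatic for $T\ge2$. For a fixed ladder, it becomes harder to satisfy as the two temperatures approach each other, because the hot chain no longer explores the tails far enough ahead of the cold one.

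Our counterexamples are built for the purpose, and we do not claim that standard models behave in the same way. Theorem 3.1 is limited to two temperatures and independent hot samples. Theorem 4.5 shows that some quantitative assumption on the hot chain is needed. It remains open to find the corresponding criterion for a geometrically ergodic hot chain, and for more than two temperatures.
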